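\documentclass[amsmath,amssymb,twocolumn,pra,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{A which-path proof of the hybrid shadow theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hybrid shadow theorem of Zhou and Liu states that a swap test combined
with one randomized measurement estimates $\rho^t$ without bias, at
essentially the variance of a single-copy shadow. Here we prove the theorem
in full by comparing two strings. Regard the $t$ input copies as randomly
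drawn eigenvectors of $\rho$. If they all coincide, the control qubit
returns $+1$. Otherwise the discarded copies reveal which branch of the
circuit was taken, and the control qubit returns an independent fair sign.
The mean and the variance can be read off from these two cases, with no
operator expansion or tensor contraction.
\end{abstract}

\maketitle

Powers of a density matrix determine its R\'enyi entropies and underlie
purification-based error mitigation \cite{Huggins,Koczor}. The generalized
swap test \cite{Ekert} accesses them by interfering several copies of the
state, while shadow estimation \cite{HKP} predicts many observables from
one set of single-copy data. Zhou and Liu \cite{ZhouLiu} joined the two
methods. Their central result, Theorem~\ref{th:main} below, says that a
snapshot of one output copy of the swap test, multiplied by the sign read
from the control qubit, is an unbiased estimator of $\rho^t$ whose
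variance is controlled by the single-copy shadow norm.

The derivations we know of are operator calculations. Ref.~\cite{ZhouLiu}
evaluates one tensor diagram for the mean and another for the variance.
Formulas that shorten this calculation appear in the theory of weighted
states \cite{Holmes} and in the study of shadows of the Hadamard test
\cite{Faehrmann}. A counterpart of the theorem for a circuit without a
control qubit is proved in Ref.~\cite{AFRS}, by diagonalizing the shift
jointly with symmetrized projectors.

Here we replace the calculation by a classical description of the
experiment, in which the $t$-th power arises as the probability that $t$
independent labels agree. The starting point is due to Koczor
\cite{Koczor}, who expanded the input of a controlled-permutation test in
products of eigenvectors and observed that only constant products
contribute to the mean of the control qubit. We add one step, an imagined
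measurement of the copies that the protocol throws away. It turns this
statement about a mean into a statement of independence, and so settles
both halves of the theorem together.

\emph{Snapshots and the hybrid circuit}.---We begin by fixing notation.
Let $\rho$ be a state of $n$ qubits and $d=2^n$. To take a \emph{snapshot}
of a state $\sigma$, one applies a random unitary $U$ from an ensemble
$\mc{E}$, measures in the computational basis with result $\mb{b}$, and
records
\begin{equation}\label{eq:snap}
\widehat{\sigma}=\mc{M}^{-1}\big(U^\dagger\proj{\mb{b}}U\big).
\end{equation}
As in Ref.~\cite{HKP}, the map
\begin{equation}
\mc{M}(A)=\E_U\sum_{\mb{b}}\bra{\mb{b}}UAU^\dagger\ket{\mb{b}}\;
U^\dagger\proj{\mb{b}}U
\end{equation}
is assumed invertible, and $\mc{E}$ is otherwise arbitrary. By Born's rule
$U^\dagger\proj{\mb{b}}U$ has mean $\mc{M}(\sigma)$, and $\mc{M}$
preserves the trace. Hence, for every state $\sigma$,
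\begin{equation}\label{eq:basic}
\E\,\widehat{\sigma}=\sigma,\qquad \tr\widehat{\sigma}=1.
\end{equation}
The squared shadow norm of an observable $A$ is its worst-case second
moment,
\begin{equation}\label{eq:norm}
\|A\|_{\mathrm{shadow}}^2=\max_\sigma\,
\E\big[\tr(A\widehat{\sigma})^2\big].
\end{equation}
(Ref.~\cite{HKP} lets $\mc{M}^{-1}$ act on $A$ instead. This is the same
definition, since $\tr[A\mc{M}(B)]$ is symmetric in $A$ and $B$.)

The hybrid circuit starts from $\rho^{\otimes t}$, with $t\ge1$, and a
control qubit in $\ket{+}$. It applies
\begin{equation}
\mathrm{CS}_t=\proj{0}\otimes\id+\proj{1}\otimes S_t ,
\end{equation}
where $S_t$ maps any product vector $\ket{v_1,v_2,\dots,v_t}$ to
$\ket{v_2,\dots,v_t,v_1}$. The control qubit is then measured in the $X$
basis, giving a bit $b_c$ and the sign $s=(-1)^{b_c}$. A snapshot of the
last copy is taken, and we call it $R$. The other $t-1$ copies are
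discarded. The symbol $\widehat{\rho}$ is reserved for an ordinary
snapshot of a single copy of $\rho$.

\emph{Which-path proof for the hybrid estimator}.---The result to be
proved is the following.

\begin{theorem}[Zhou and Liu \cite{ZhouLiu}]\label{th:main}
The estimator $\widehat{\rho^t}:=sR$, obtained from one run of the hybrid
circuit, satisfies
\begin{equation}\label{eq:mean}
\E\,\widehat{\rho^t}=\rho^t .
\end{equation}
For any observable $O$, the estimator
$\widehat{o_t}=\tr(O\widehat{\rho^t})$ of $\tr(O\rho^t)$ has variance
\begin{align}
\Var(\widehat{o_t})
&=\Var[\tr(O\widehat{\rho})]+\tr(O\rho)^2-\tr(O\rho^t)^2
\label{eq:var}\\
&\le\|O_0\|_{\mathrm{shadow}}^2+\tr(O\rho)^2,
\label{eq:bound}
\end{align}
where $O_0=O-\tr(O)\id/d$.
\end{theorem}

The entire proof is in Appendix~\ref{ap:main}. It treats the circuit as a
two-path interferometer. Suppose the input is a string of eigenvectors of
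$\rho$. One path discards all entries but the last, and the other discards
all entries but the first. The two discarded strings differ unless the
input string is constant, and when they differ they destroy the
interference.

It is worth comparing this with the shortest operator proof we know. That
proof merges the two diagrams of Ref.~\cite{ZhouLiu} into one formula,
$\frac12(\id\otimes\rho+X\otimes\rho^t)$, for the state of the control
qubit and the last copy. For $t=2$, see the appendix of
Ref.~\cite{ZhouLiu} and Eq.~(21) of Ref.~\cite{Holmes}. To reach the
formula, one expands the output density matrix into four blocks, proves
the contraction identity $\tr_{1,\dots,t-1}(S_t\rho^{\otimes t})=\rho^t$
by a diagram or an index sum, and traces out the diagonal blocks
separately. The formula must then be converted into outcome
probabilities. None of these steps occurs in Appendix~\ref{ap:main}, which
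writes down one state vector and asks whether two strings are equal. In
particular, the contraction identity is neither cited nor derived.

Besides Koczor's expansion, the proof borrows three familiar ideas. A
discarded register may be regarded as measured \cite{NC}, a which-path
record removes interference \cite{Englert}, and the sign drops out of the
second moment because $s^2=1$, as noted in Ref.~\cite{ZhouLiu}.

\emph{Application to the outcome distribution}.---The same two cases
describe all the statistics of a run. Write $\rho=\sum_i\lambda_i\proj{i}$
in an orthonormal eigenbasis.

\begin{prop}\label{prop:law}
The pair $(s,R)$ can be sampled as follows. Draw $i$ with probability
$\lambda_i$, and let $R$ be a snapshot of $\ket{i}$. Using fresh
randomness, set $s=1$ with probability $\lambda_i^{t-1}$, and otherwise
let $s$ be a fair sign.
\end{prop}

The proof is in Appendix~\ref{ap:law}. Thus the number of copies enters
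only through the bias of a classical coin. This gives a direct picture of
error suppression: the sign is most reliable on the dominant eigenvector,
and the snapshots of the other eigenvectors cancel more completely. It
also shows that $|\widehat{o_t}|$ and $|\tr(O\widehat{\rho})|$ have the
same distribution, so all their absolute moments agree.

\emph{Concluding remarks}.---The argument covers every state, every copy
number, every observable and every ensemble for which snapshots are
defined. The eigenbasis appears only in the analysis, and the experimenter
need not know it. The argument does rely on the inputs sharing an
eigenbasis. We therefore make no claim to simplify the separate extension
to noncommuting inputs in the appendix of Ref.~\cite{ZhouLiu}, where the
which-path record is only partial.

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

\begin{proof}
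Write $\rho=\sum_i\lambda_i\proj{i}$ in an orthonormal eigenbasis. We may
prepare $\rho^{\otimes t}$ as $\ket{x_1,\dots,x_t}$, with independent
labels distributed as $\Pr(x_k=i)=\lambda_i$. Given the labels, the state
after $\mathrm{CS}_t$ is
\begin{equation}\label{eq:paths}
\frac{1}{\sqrt2}\Big(\ket{0}\,\ket{x_1,\dots,x_{t-1}}\,\ket{x_t}
+\ket{1}\,\ket{x_2,\dots,x_t}\,\ket{x_1}\Big).
\end{equation}
The middle register is discarded, so measuring it now in the eigenbasis
does not change the joint distribution of $s$ and $R$. Its two strings are
equal exactly when $x_1=x_2=\dots=x_t$. This leaves two cases.
\begin{enumerate}
\item[(a)] \emph{All labels equal some $i$}, which has probability
$\lambda_i^t$. The control qubit and the last copy are in the state
$\ket{+}\ket{i}$. So $s=1$, and $R$ is a snapshot of $\ket{i}$.
\item[(b)] \emph{The labels are not all equal.} The measurement selects
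one term of Eq.~\eqref{eq:paths}, leaving $\ket{0}\ket{x_t}$ or
$\ket{1}\ket{x_1}$ with probability $1/2$ each. In either product state,
$s$ is a fair sign independent of $R$.
\end{enumerate}

We start with the mean. The estimator $sR$ averages to $\proj{i}$ in
case (a), by Eq.~\eqref{eq:basic}, and to zero in case (b). Therefore
\[
\E(sR)=\sum_i\lambda_i^t\proj{i}=\rho^t .
\]

We turn to the variance. In both cases the last copy is $\ket{x_t}$ or
$\ket{x_1}$ with equal probability, and each of these averages to the
state $\rho$. So $R$ is distributed as $\widehat{\rho}$. Since $s^2=1$,
\[
\E\big[\widehat{o_t}^{\,2}\big]=\E\big[\tr(O\widehat{\rho})^2\big]
=\Var[\tr(O\widehat{\rho})]+\tr(O\rho)^2 ,
\]
and subtracting the squared mean $\tr(O\rho^t)^2$ gives
Eq.~\eqref{eq:var}. Finally, $\tr\widehat{\rho}=1$ implies
$\Var[\tr(O\widehat{\rho})]=\Var[\tr(O_0\widehat{\rho})]$, which is at
most $\|O_0\|_{\mathrm{shadow}}^2$ by Eq.~\eqref{eq:norm}. This gives
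Eq.~\eqref{eq:bound}.
\end{proof}

\section{Proof of Proposition~\ref{prop:law}}\label{ap:law}

\begin{proof}
Let $\ell$ be the label of the last copy after the imagined measurement in
Appendix~\ref{ap:main}. Then $\Pr(\ell=i)=\lambda_i$, and case (a) occurs
together with $\ell=i$ with probability $\lambda_i^t$. Given $\ell=i$,
case (a) therefore has probability $\lambda_i^{t-1}$. In both cases $R$ is
a snapshot of $\ket{\ell}$, while $s=1$ in case (a) and $s$ is an
independent fair sign in case (b).
\end{proof}

\end{document}
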